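\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\qq}{\mathbf{q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\pf}{\noindent\textbf{Proof}. }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\title{Critical multitype branching processes with immigration in random environment: exact tails of the final product and of polling busy periods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider multitype branching processes with immigration and a final product in an iid environment with Lyapunov exponent zero. The mean matrices may have any random pattern of zeros without zero rows. We assume uniform bounds on the environment, immigration of all types, and a nondegeneracy condition on the fluctuations of the environment. We prove that the product $\Theta$ of a life period satisfies $\PP(y<\Theta<\infty)\sim C(\log y)^{-2|\theta-1|}$ if $\theta\ne1$, and $\PP(\Theta>y)\sim C/\log\log y$ if $\theta=1$. Here $\theta\ge1/2$ is a persistence exponent of Brownian last passage percolation. The same holds for the busy periods of the corresponding polling systems. Examples show that, unlike in the noncritical cases studied by Vatutin, arbitrarily short switch-over times can change the order of the tail.
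\end{abstract}

\section{Introduction}

Vatutin \cite{Vat10} used multitype branching processes with immigration and a final product in random environment (MBPIFPRE) to study polling systems whose parameters are drawn afresh in every cycle. Let $\alpha$ be the top Lyapunov exponent of the mean matrices. For $\alpha<0$ he showed, under positivity, moment and Kesten type assumptions, that the product of a life period has a tail equivalent to $Cy^{-\kappa}$, and that the tail of the busy period lies between two multiples of $y^{-\kappa}$. For $\alpha>0$ he gave conditions under which the busy period is infinite with positive probability. Both answers agree with those for zero switch-over times \cite{Vat09}.

We show that this agreement cannot be extended to $\alpha=0$. Under the boundedness and nondegeneracy Conditions A and B below, we find the exact asymptotics in this case, both for the life period and for the busy period itself.

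Here is an illustration. Take a symmetric critical ring of $m$ gated stations, in which service at a station generates arrivals at the preceding one (Example \ref{ExRing}). Without switch-over times its busy period $\Theta_P$ is a.s.\ finite for every $m$. With switch-over times, however short,
\[
\PP(y<\Theta_P<\infty)\sim
\begin{cases}
C/\log y,& m=2,\\
C/\log\log y,& m=3,\\
C(\log y)^{3-m},& m\ge4,
\end{cases}
\]
and $\PP(\Theta_P=\infty)>0$ exactly when $m\ge4$. Tandem systems with two stations realize every negative power of $\log y$ (Example \ref{ExTan}).

Sections \ref{Smodel} and \ref{Smain} describe the model and the results. Sections \ref{Saux}--\ref{Sproof} contain the proofs. Polling systems are treated in Section \ref{Spoll}.

\section{Branching processes with immigration and final product}\label{Smodel}

The environment is an iid sequence $\HH_0,\HH_1,\ldots$ Each $\HH_n$ specifies the laws of $m+1$ random elements of $\mathbb N_0^m\times[0,\infty)$, denoted by $(\xi_i;\varphi_i)$, $1\le i\le m$, and $(\eta;\psi)$. Let $\mathbf f_n=(f_n^{(1)},\ldots,f_n^{(m)})$ and $g_{n+1}$ be the corresponding generating functions of $\xi_1,\ldots,\xi_m$ and of $\eta$.

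Given the environment, step $n$ transforms the population $\V(n)\in\mathbb N_0^m$ as follows. Every particle of type $i$ is replaced by children and yields a product according to an independent copy of $(\xi_i;\varphi_i)$. Independently, immigrants $\eta(n+1)$ and a product $\psi(n+1)$ are added according to $(\eta;\psi)$. Let $\V^\circ(n+1)$ count the children, and let $\Delta(n)$ be the whole product of the step. Thus
\[
\V(n+1)=\V^\circ(n+1)+\eta(n+1),\qquad \Theta(n):=\Delta(0)+\cdots+\Delta(n-1).
\]
We write $\PP_\vv,\E_\vv$ when $\V(0)=\vv$, and $\PP_\HH,\E_\HH$ for conditioning on the environment. Adding initial particles can only increase $\V$, $\V^\circ$ and $\Theta$. Put
\[
\Upsilon:=\inf\{n\ge1:\V(n)=\zero\},\qquad \Upsilon^\circ:=\inf\{n\ge1:\V^\circ(n)=\zero\}.
\]
The product of a life period is $\Theta(\Upsilon)$. A polling system may become empty in the middle of a cycle, so we need a slightly wider notion.

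\begin{definition}\label{Def}
Let $I_1,I_2,\ldots$ be events with
\[
\{\V(n)=\zero\}\subset I_n\subset\{\V^\circ(n)=\zero\}.
\]
Suppose that the conditional law of step $n$ (including $\HH_n$ and the indicator of $I_{n+1}$), given the earlier steps, depends only on the value of $\V(n)$. Let $T\in[\Upsilon^\circ,\Upsilon]$ be the first $n$ for which $I_n$ occurs. A \emph{terminal product} is any random variable $\Theta$ with $\Theta(T-1)\le\Theta\le\Theta(T)$.
\end{definition}

For vectors and matrices, $\|\cdot\|$ is the sum and $|\cdot|$ the maximum of the absolute values of the entries. Let $A_n=(a_{ij}(n))$ be the mean matrix of $\mathbf f_n$, and let
\[
\Pi_{k,l}:=A_k\cdots A_{l-1},\qquad \alpha:=\lim_{n\to\infty}n^{-1}\E\log\|\Pi_{0,n}\|.
\]

The subcritical theory goes back to \cite{KKS}; multitype versions are in \cite{Key}, \cite{Roi} and \cite{Vat10}. For critical single-type processes with immigration in random environment, recurrence is studied in \cite{Bau} and \cite{IJ}, the length of a life period in \cite{DLVZ}, and a functional limit theorem in \cite{Afa}. Recurrence of critical affine recursions is proved in \cite{ABP} for classes of matrices governed by a single one-dimensional walk. In our setting several walks compete. The closest work of that kind is by Peign\'e and Woess \cite{PW}. They decide recurrence of the two-dimensional Lindley process by reversing time and applying results on walks in cones \cite{DW}. We also reverse time. However, types that feed one another lead to last passage percolation instead of a cone, and the tail of the product requires a limit law for the height of a path conditioned to return to zero.

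\section{Statement of main results}\label{Smain}

\textbf{Condition A.} There is a constant $K$ such that a.s., for all $i,j$,
\begin{gather*}
a_{ij}\in\{0\}\cup[K^{-1},K],\qquad \textstyle\sum_k a_{ik}>0,\qquad \E_\HH\xi_{ij}^2\le K,\\
\E_\HH\eta_i\le K,\qquad \PP_\HH(\eta_i\ge1)\ge K^{-1},\qquad \PP_\HH(\eta=\zero)\ge K^{-1},\\
\E_\HH\varphi_i\le K,\qquad \E_\HH\psi\le K,\qquad \PP_\HH(\varphi_i\ge K^{-1})\ge K^{-1}.
\end{gather*}

This implies $\Theta(\infty)=\infty$ a.s. No irreducibility is assumed, so we must first identify the groups of types that matter.

Let $\widehat\HH_1,\widehat\HH_2,\ldots$ be iid copies of $\HH_0$. They will represent the environment read backwards. Let $\widehat A_k$ be their mean matrices and $D_n:=\widehat A_n\cdots\widehat A_1$. The \emph{pattern} of a nonnegative matrix is the $0$--$1$ matrix marking its positive entries. The patterns that $A_0$ has with positive probability generate a finite semigroup $\mathcal S$ under Boolean multiplication. The minimal ideal of a finite semigroup contains an idempotent $J$, and $J\mathcal SJ$ is a group with identity $J$ (see \cite[Chapter 1]{HM}). Fix such a $J$, and fix $d\ge1$ such that $D_d$ has pattern $J$ with positive probability.

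Cut the sequence $(\widehat\HH_k)$ into pieces of length $d$. Let $Y_k$ be the pattern of $\widehat A_{kd}\cdots\widehat A_{(k-1)d+1}$, and set
\[
k_0:=\min\{k\ge1:Y_k=J\},\qquad k_{j+1}:=\min\{k>k_j:\ Y_k=J,\ Y_{k-1}\cdots Y_{k_j}=J\}.
\]
\emph{Block} $0$ consists of the pieces before $k_0$, and block $j\ge1$ of the pieces $k_{j-1},\ldots,k_j-1$. Let $\ell_j$ be the number of matrices in block $j$, let $M_j$ be their product (later factors on the left), and let $N_j:=\ell_0+\cdots+\ell_j$. Every $M_j$ with $j\ge1$ has pattern $J$. If the pattern of $A_0$ is nonrandom, then $J$ is its idempotent power, $\ell_0=0$, and all other blocks have length $d$.

Since $J^2=J$, the relation $J_{ij}=1$ is transitive. The types with $J_{ii}=1$ split into \emph{classes}, with $i,j$ in the same class when $J_{ij}=J_{ji}=1$. Classes exist because $J$ has no zero rows. For distinct classes write $\cc\prec\cc'$ if $J_{ij}=1$ for $i\in\cc'$, $j\in\cc$; that is, $\cc'$ feeds $\cc$. Let $M_k^\cc$ be the restriction of $M_k$ to $\cc\times\cc$, and put $S_\cc(k,k):=0$,
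\[
S_\cc(k,l):=\log\|M_l^\cc\cdots M_{k+1}^\cc\|\quad(k<l),\qquad \alpha_\cc:=\lim_{n\to\infty}n^{-1}\E S_\cc(0,n).
\]
Let $\mathcal C$ be the set of \emph{critical} classes, those with $\alpha_\cc=0$, and let $r$ be their number. Define $X(t):=(S_\cc(0,t))_{\cc\in\mathcal C}$, linearly interpolated between integers, and
\[
\Sigma:=\lim_{j\to\infty}2^{-j}\operatorname{Cov}X(2^j).
\]
Section \ref{Saux} shows that these limits exist and that $r\ge1$ when $\alpha=0$.

\medskip
\textbf{Condition B.} $\alpha=0$, and the range of $\Sigma$ contains a vector with strictly positive components.
\medskip

The second requirement holds whenever $\Sigma$ is nonsingular. It excludes, in particular, a constant environment, where the behavior of life periods depends on the mean number of immigrants \cite{Zub}.

For a continuous $\omega:[0,\infty)\to\mathbb R^{\mathcal C}$, times $s\le t$ and critical classes $\cc\preceq\cc'$, define the last passage value
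\[
\Lambda_{\cc\cc'}(s,t;\omega):=\max\sum_{i=1}^k\big(\omega_{\cc_i}(t_i)-\omega_{\cc_i}(t_{i-1})\big).
\]
The maximum is over chains $\cc=\cc_1\prec\cdots\prec\cc_k=\cc'$ in $\mathcal C$ and times $s=t_0\le\cdots\le t_k=t$. Let $\Lambda:=\max_{\cc\preceq\cc'}\Lambda_{\cc\cc'}$. For a centered Brownian motion $B$ with covariance $\Sigma$, put
\[
\Psi(a):=\PP\Big(\max_{t\le1}\Lambda(0,t;B)\le a\Big),\qquad \theta:=\lim_{a\downarrow0}\frac{\log\Psi(a)}{2\log a}.
\]
Lemma \ref{Lexp} shows that $\theta$ exists and lies in $[1/2,\infty)$. It is determined by the law of the mean matrix, so it does not depend on the immigration.

\begin{theorem}\label{Tmain}
Let Conditions A and B hold, let $\vv\ne\zero$, and let $\Theta$ be a terminal product, for instance $\Theta=\Theta(\Upsilon)$. There is $C_*\in(0,\infty)$ such that, as $y\to\infty$:

1) if $\theta<1$, then $\PP_\vv(\Theta>y)\sim C_*(\log y)^{-2(1-\theta)}$;

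2) if $\theta=1$, then $\PP_\vv(\Theta>y)\sim C_*/\log\log y$;

3) if $\theta>1$, then $\PP_\vv(\Theta=\infty)>0$ and $\PP_\vv(y<\Theta<\infty)\sim C_*(\log y)^{-2(\theta-1)}$.
\end{theorem}

In particular, $\liminf_{y\to\infty}(\log y)\PP_\vv(\Theta>y)>0$ under these conditions. This lower bound is attained when the mean matrices are positive, since then $r=1$ and $\theta=1/2$.

The proof rests on a conditional limit theorem. Call $w:\mathbb N_0^m\to[0,1]$ a \emph{test function} if $w(\vv)\le\zeta^{\|\vv\|}$ for some $\zeta\in(0,1)$ and all $\vv$.

\begin{theorem}\label{Tcond}
Let Conditions A and B hold. There are a measure $\pi$ on $\mathbb N_0^m$ with $\pi(\{\zero\})>0$ and a random variable $R>0$ with finite moments of all real orders such that
\[
\lim_{n\to\infty}n^\theta\,\E_\zero\Big[w(\V(n))\,\chi\Big(\frac{\log^+\Theta(n)}{\sqrt n}\Big)\Big]=\pi(w)\,\E\chi(R)
\]
for every test function $w$ and every bounded continuous $\chi$. Here $\pi(w)<\infty$.
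\end{theorem}

The exponent can be computed in the following cases.

\begin{theorem}\label{Tval}
Let $\Sigma$ be nonsingular.

1) If no two critical classes are comparable and $\Sigma$ is diagonal, then $\theta=r/2$.

2) If $\mathcal C$ is a chain and $\Sigma$ is a multiple of the identity, then $\theta=r(r+1)/4$.

3) Let $\mathcal C=\{\cc\prec\cc'\}$. In the triangle in $L^2$ with vertices $0$, $B_\cc(1)$, $B_{\cc'}(1)$, let $\phi_0$ be the angle at $0$ and $\phi_1$ the angle at $B_{\cc'}(1)$. Then $\theta=(1+\phi_0/\phi_1)/2$.
\end{theorem}

\section{Auxiliary results}\label{Saux}

Conditions A and B are assumed in Sections \ref{Saux}--\ref{Sproof}. The letters $C,c$ denote positive constants that may change from line to line, and $\|\cdot\|_p$ is the $L^p$ norm. Events indexed by $n$ hold \emph{with overwhelming probability} if their complements have probability $O(n^{-p})$ for every $p$. By the Cauchy--Schwarz inequality, such complements contribute $O(n^{-p})$ to the expectation of any variable with polynomially bounded $L^2$ norm.

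The first three lemmas reduce matrix products to last passage percolation.

\begin{lemma}\label{Lblock}
The blocks are independent, blocks $1,2,\ldots$ are identically distributed, and $\ell_0,\ell_1$ have exponential tails. For $k<j<l$ and $p\ge2$,
\begin{gather}
0\le S_\cc(k,j)+S_\cc(j,l)-S_\cc(k,l)\le C\ell_j,\label{add}\\
\|S_\cc(0,n)-n\alpha_\cc\|_p\le C_p\sqrt n.\label{mom}
\end{gather}
Moreover, $\E X(n)=O(1)$, and $\operatorname{Cov}X(n)=n\Sigma+O(\sqrt n)$ when $n$ is a power of $2$.
\end{lemma}

\pf The variable $k_0$ is geometric. Suppose that an unfinished later block has pattern $Y$. Then $JY=JYJ$, so $(JY)^b=J$, where $b$ is the order of the group $J\mathcal SJ$. The block is therefore finished, at the latest, once the next pieces spell $(JY)^{b-1}J$ and one more $J$ follows. Since $Y$ is a product of at most $\#\mathcal S$ possible values of $Y_1$, this continuation has bounded length and probability bounded below. Exponential tails follow.

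The $k_j$ are stopping times for $(Y_k)$, and $Y_{k_j}=J$. Hence the words of patterns forming the blocks are independent, and identically distributed for $j\ge1$. Given $(Y_k)$, the pieces are independent and the law of each depends only on its pattern. This proves the first assertion.

The entries of $M_j^\cc$ lie in $[e^{-C\ell_j},e^{C\ell_j}]$. So the row sums of $M_j^\cc\cdots M_{k+1}^\cc$ agree up to a factor $e^{2C\ell_j}$. Together with submultiplicativity of the norm, this gives (\ref{add}). Fekete's lemma then gives $\E S_\cc(0,n)=n\alpha_\cc+O(1)$. Replacing block $j$ by a block of length $\ell'_j$ changes $S_\cc(0,n)$ by at most $C(\ell_j+\ell_j')$. Burkholder's inequality for the Doob martingale of $S_\cc(0,n)$ yields (\ref{mom}).

Finally, let $\sigma_n$ be the standard deviation of a fixed linear form in $X(n)$. By (\ref{add}), $|\sigma_{2n}-\sqrt2\sigma_n|\le C$. Thus $\sigma_n/\sqrt n$ converges along powers of $2$, with error $O(n^{-1/2})$. Polarization completes the proof. \done

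\begin{lemma}\label{Llpp}
We have $\max_\cc\alpha_\cc=0$. There are events $\Omega_n$ of overwhelming probability on which $\max_{j\le n}\ell_j\le n^{1/6}$ and
\begin{equation}\label{lpp}
\log\|\widehat A_l\cdots\widehat A_{k+1}\|=\Lambda(s,t;X)+O(n^{1/6})
\end{equation}
for all integers $0\le s\le t\le n$ and $k\le l$ with $N_{s-1}\le k\le N_s$ and $N_{t-1}\le l\le N_t$. Here $N_{-1}:=0$. On $\Omega_n$, moving $s$ or $t$ by at most $1$ within $[0,n]$ changes $\Lambda(s,t;X)$ by $O(n^{1/6})$.
\end{lemma}

\pf Work on the event $\max_{j\le n}\ell_j\le n^{1/6}$. By (\ref{add}),
\[
S_\cc(a,b)=S_\cc(0,b)-S_\cc(0,a)+O(n^{1/6}),\qquad a\le b\le n.
\]
In particular, the unit increments of $X$ are $O(n^{1/6})$, which gives the last assertion.

Expand $\|M_t\cdots M_{s+1}\|$ as a sum over sequences of types $i_s,\ldots,i_t$. Call a \emph{component} either a class or a single type with $J_{ii}=0$. By transitivity, a sequence of positive weight visits distinct components $\mathsf g_1,\ldots,\mathsf g_h$, $h\le m$, during consecutive integer intervals $[a_i,b_i]$. Moreover, $a_i=b_i$ unless $\mathsf g_i$ is a class. There are $O(n^m)$ such itineraries. Again by transitivity, all matrix entries joining two successive components are positive, and so they are $\exp O(n^{1/6})$. Hence
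\begin{equation}\label{itin}
\log\|M_t\cdots M_{s+1}\|=\max_{\text{itineraries}}\ \sum_i S_{\mathsf g_i}(a_i,b_i)+O(n^{1/6}),
\end{equation}
where terms with $a_i=b_i$ are zero. By (\ref{mom}) and a union bound, $n^{-1}\log\|M_n\cdots M_1\|\to\max_\cc\alpha_\cc$ in probability. As there are no zero rows, multiplying on the right by $j$ mean matrices changes a log-norm by $O(j)$. So the same limit equals $\alpha\E\ell_1=0$ by the Furstenberg--Kesten theorem \cite{FK}.

If $\cc$ is critical and $\cc'$ is not, then (\ref{mom}) gives
\[
\PP\big(S_{\cc'}(a,b)-S_\cc(a,b)>n^{1/6}\big)\le\frac{C_p(b-a)^{p/2}}{(n^{1/6}+|\alpha_{\cc'}|(b-a))^p}\le C_p'n^{-p/12}.
\]
Define $\Omega_n$ by also excluding all these events for $a\le b\le n$. On $\Omega_n$, reassign the time an itinerary spends outside critical classes to a neighboring critical class of that itinerary, or to any critical class if it has none. This lowers the sum in (\ref{itin}) by at most $O(n^{1/6})$. Conversely, every chain in $\mathcal C$ gives an itinerary once the times are rounded and empty intervals are dropped. Thus (\ref{itin}) equals $\Lambda(s,t;X)+O(n^{1/6})$.

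It remains to include incomplete blocks. If $t\le s+1$, both sides of (\ref{lpp}) are $O(n^{1/6})$. Otherwise the incomplete block on the right changes the log-norm by $O(\ell_s)$. After its removal, the norm lies between $e^{-C\ell_t}\|M_t\cdots M_{s+1}\|$ and $e^{C\ell_t}\|M_{t-1}\cdots M_{s+1}\|$. \done

We use Yurinskii's coupling \cite[Chapter 10, Theorem 10]{Pol}. Let $S$ be a sum of independent centered vectors in $\mathbb R^r$ whose third absolute moments sum to $\beta$. For every $\delta>0$ one can couple $S$ with a centered Gaussian vector $S'$ of the same covariance so that
\[
\PP(|S-S'|>3\delta)\le C_r\,\beta\delta^{-3}\big(1+|\log(\beta\delta^{-3})|\big).
\]

\begin{lemma}\label{Lcoup}
For every $p\ge2$ we have $\|\max_{t\le n}|X(t)|\|_p\le C_p\sqrt n$. There is $\varepsilon>0$ such that, for each power $n$ of $2$, one can couple $X$ and $B$ with
\[
\PP\Big(\max_{t\le n}|X(t)-B(t)|>n^{1/2-\varepsilon}\Big)\le Cn^{-\varepsilon}.
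\]
\end{lemma}

\pf Let $n=kb$, where $k\asymp n^{1/4}$ and $b$ are powers of $2$. Let $Z_i$ be the vector $(S_\cc((i-1)b,ib))_{\cc\in\mathcal C}$ minus its mean. These vectors are iid. Lemma \ref{Lblock} gives, for large $p$,
\[
\Big\|\max_{t\le n}\Big|X(t)-\sum_{i\le t/b}Z_i\Big|\Big\|_p\le C_p(k+n^{1/p}\sqrt b)\le C_p'n^{2/5}.
\]
The moment bound follows from the inequalities of Doob and Burkholder.

Split $Z_1/\sqrt n,\ldots,Z_k/\sqrt n$ into $g$ consecutive groups of equal size, where $g\asymp k^{1/20}$ is a power of $2$. Each group has $\beta\le Ck^{-1/2}/g$. Apply Yurinskii's coupling to the groups independently, with $\delta=g^{-2}$. The total error is at most $3/g$, except with probability $O(k^{-1/5}\log k)$.

Each Gaussian vector has covariance $(\Sigma+O(b^{-1/2}))/g$. The square root of a positive semidefinite matrix is $\frac12$-H\"older, so changing these covariances to $\Sigma/g$ costs $O(gb^{-1/4})$ in $L^2$. We may then regard the Gaussian vectors as increments of $B/\sqrt n$ over the $g$ intervals of length $n/g$. The largest oscillation of $X$ or $B$ over these intervals has $L^4$ norm $O(g^{-1/4}\sqrt n)$, by the moment bound and (\ref{add}). Markov's inequality finishes the proof. \done

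We turn to the Brownian problem. For $z=(x,x',\rho)\in\mathbb R^{\mathcal C}\times\mathbb R^{\mathcal C}\times\mathbb R$ write $\bar x:=\max_\cc x_\cc$. Define $\Phi_t(z,\omega)=(x(t),x'(t),\rho(t))$ and $\mu_t(z,\omega)$ by
\begin{align*}
x_\cc(t)&:=\max_{\mathsf b\preceq\cc}\big(x_{\mathsf b}+\Lambda_{\mathsf b\cc}(0,t;\omega)\big),\\
x'_\cc(t)&:=\max_{\mathsf b\preceq\cc}\max\Big\{x'_{\mathsf b}+\Lambda_{\mathsf b\cc}(0,t;\omega),\ \max_{s\le t}\Lambda_{\mathsf b\cc}(s,t;\omega)\Big\},\\
\rho(t)&:=\max\Big\{\rho,\ \max_{s\le t}\max_\cc x'_\cc(s)\Big\},\qquad \mu_t:=\max_{s\le t}\bar x(s).
\end{align*}
The coordinate $x$ will decide whether the population is small at the final moment. The other two record its largest size: if $x'=\zero$ and $\rho=0$, then $\rho(t)=\max_{s\le s'\le t}\Lambda(s,s';\omega)$.

Splitting paths at a given time shows that $\Phi$ is a flow driven by the increments of $\omega$. Both $\Phi_t$ and $\mu_t$ are nondecreasing in $z$ and positively homogeneous in $(z,\omega)$. Also
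\begin{equation}\label{lip}
|\Phi_t(z,\omega)-\Phi_t(\tilde z,\tilde\omega)|\le|z-\tilde z|+2r\max_{s\le t}|\omega(s)-\tilde\omega(s)|,
\end{equation}
and the same bound holds for $\mu_t$. Put
\[
H(x,t):=\PP(\mu_t(z,B)\le0),\qquad P_uf(z):=u^\theta\,\E\big[f(u^{-1/2}\Phi_{u-1}(z,B));\ \mu_{u-1}(z,B)\le0\big].
\]
Brownian scaling gives $P_uP_{u'}=P_{uu'}$ for $u,u'>1$.

By Condition B we may fix $\mathbf b\ge\one$ in the range of $\Sigma$. Let $B^-(t):=B(t)-t\mathbf b$. Replacing $B$ by $B^-$ lowers each $x_\cc(t)$ by at least $t$. By the Cameron--Martin theorem, the law of $B^-$ on $[0,t]$ has a density $\mathcal Z_t$ with respect to that of $B$, and $\|\mathcal Z_t-1\|_2\le C\sqrt t$ for $t\le3$.

The next proof follows Lawler's scheme of separation and submultiplicativity \cite{Law}. Here separation comes from the shift $B\mapsto B^-$.

\begin{lemma}\label{Lexp}
The exponent $\theta$ exists, $1/2\le\theta<\infty$, and $\Psi(a)\asymp a^{2\theta}$ for $0<a\le1$. For all large $p$ and all $u>1$,
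\begin{equation}\label{Pbound}
P_u1(z)\le C(1+|x|)^{2\theta},\qquad P_u(1+|\cdot|^p)(z)\le C_p(1+|z|^p).
\end{equation}
\end{lemma}

\pf Let $t_j:=4^j-1$. Start from $z=(-\one,\zero,0)$ and put $z_j:=2^{-j}\Phi_{t_j}(z,B)$,
\[
b_j:=\PP(\mu_{t_j}\le0)=\Psi(t_j^{-1/2}),\qquad s_j:=\PP(\mu_{t_j}\le0,\ \bar x(t_j)\le-2^j).
\]
Monotonicity and scaling give $s_{j+k}\ge s_js_k$. For every starting point, the shift $B\mapsto B^-$ and the Cauchy--Schwarz inequality give
\[
H(x,3)\le C\,\PP(\mu_3\le0,\ \bar x(3)\le-2)^{1/2}.
\]
Since $b_1>0$, this shows that $s_1>0$. As $C\sqrt y\le s_1/2+C'y$, it also shows that $b_{j+1}\le s_1b_j/2+C's_{j+1}$. Dividing by $s_{j+1}\ge s_1s_j$, we find $b_j\le Cs_j$.

Consequently $b_{j+1}\ge cb_j$, and so $\Psi(2a)\le C\Psi(a)$. For large $p$ it follows that
\[
H(x,t)\le\Psi(|x|/\sqrt t)\le C(1+|x|^p)\Psi(1/\sqrt t).
\]
By (\ref{lip}), $\E[1+|z_{j+1}|^p\mid z_j]\le(2/3)^p|z_j|^p+C_p$. Hence, for large $p$, the quantities $e_j:=\E[1+|z_j|^p;\mu_{t_j}\le0]$ satisfy
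\begin{equation}\label{lyap}
e_{j+1}\le s_1e_j/2+C_pb_j.
\end{equation}
Thus $e_j\le Cs_j$, and $b_{j+k}\le Ce_jb_k\le Cb_jb_k$. Apply Fekete's lemma to $(s_j)$ and to $(Cb_j)$. It gives $b_j\asymp4^{-j\theta}$ for some $\theta$ with $4^{-\theta}\ge s_1$, which is the estimate of $\Psi$.

Condition B implies $\Sigma_{\cc\cc}>0$ for every $\cc\in\mathcal C$. So $\Psi(a)\le\PP(\max_{t\le1}B_\cc(t)\le a)\le Ca$, and $\theta\ge1/2$. The first bound in (\ref{Pbound}) follows from $H(x,t)\le\Psi(|x|/\sqrt t)$. The recursion (\ref{lyap}) is valid for any starting point and then gives the second bound for $u=4^j$. Other values of $u$ follow from (\ref{lip}). \done

Let $\mathcal L$ be the set of $1$-Lipschitz functions of $z$ with values in $[0,1]$.

\begin{lemma}\label{Lhol}
For $0<\delta\le1$,
\begin{align}
H(x,t)&\le C|\bar x|^{1/2}(1+|x|)^{2\theta}t^{-\theta},\qquad t\ge2,\label{bdry}\\
H(x-\delta\one,t)-H(x,t)&\le C\delta^{1/4}(1+|x|)^{2\theta}t^{-\theta},\qquad t\ge3.\label{anti}
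\end{align}
Consequently, for $f\in\mathcal L$, $u\ge4$ and $|z-\tilde z|\le1$,
\begin{equation}\label{hol}
|P_uf(z)-P_uf(\tilde z)|\le C|z-\tilde z|^{1/4}(1+|z|)^{2\theta}.
\end{equation}
\end{lemma}

\pf Since $x_\cc(t)\ge x_\cc+B_\cc(t)$, we have $H(x,1)\le C|\bar x|$. The Markov property at time $1$, (\ref{Pbound}) and the Cauchy--Schwarz inequality give (\ref{bdry}).

Start from $x$ and put $Y:=H(x(\delta),t-\delta)$. Then $H(x,t)=\E[Y;\mu_\delta\le0]$, while monotonicity and the shift $B\mapsto B^-$ give
\[
H(x-\delta\one,t)\le\E H(x(\delta)-\delta\one,t-\delta)\le\E[\mathcal Z_\delta Y]\le\E Y+C\sqrt\delta\,(1+|x|)^{2\theta}t^{-\theta}.
\]
If $\mu_\delta>0$ and $Y>0$, then $-2\max_{s\le\delta}|B(s)|\le\bar x(\delta)\le0$. So (\ref{bdry}) bounds $\E[Y;\mu_\delta>0]$ by the right-hand side of (\ref{anti}), which proves (\ref{anti}).

For (\ref{hol}), drive both processes by the same $B$ and let $\delta=|z-\tilde z|$. The two survival events differ with probability at most $H(x-\delta\one,u-1)-H(x+\delta\one,u-1)$. On their intersection use (\ref{lip}). \done

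The following argument is of the kind used for equicontinuous Markov chains \cite{MT}.

\begin{lemma}\label{Lconv}
There are a probability measure $\nu$ and a continuous function $h\ge0$ such that $P_uf(z)\to h(z)\nu(f)$ as $u\to\infty$, for all $z$ and all $f\in\mathcal L$. The function $h$ is positive exactly on $\mathcal O:=\{\bar x<0\}$, is bounded below on $\{\bar x\le-1\}$, and satisfies $\nu(h)=1$.
\end{lemma}

\pf By (\ref{Pbound}) and (\ref{hol}), the averages $S^{-1}\int_2^SP_{e^s}1\,ds$ converge locally uniformly to a continuous function $h$ along some sequence $S\to\infty$. Dominated convergence gives $P_uh=h$. On $\mathcal O$ we have $H(x,t)\ge\Psi(|\bar x|/\sqrt t)$, so $h\ge c\min(1,|\bar x|)^{2\theta}$. Outside $\mathcal O$, both $h$ and $P_uf$, $u\ge4$, vanish.

Fix $z\in\mathcal O$ and let $\nu_u:=P_u(z,\cdot)/h(z)$ for $u\ge4$. Then $\nu_u(h)=1$, and the moments of $\nu_u$ are bounded. By (\ref{Pbound}) and (\ref{bdry}), for every $\varepsilon>0$ there is a compact set $\mathcal K_\varepsilon\subset\mathcal O$ outside which the $\nu_u$-integral of $h+P_41$ is at most $\varepsilon$, for all $u$. Since $P_41/h$ is bounded on compact subsets of $\mathcal O$,
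\[
\beta(\varepsilon):=\sup\{\nu'(P_41):\ 0\le\nu'\le\nu_u\text{ for some }u,\ \nu'(h)\le2\varepsilon\}\to0\qquad(\varepsilon\to0).
\]

Let $z_*\in\mathcal O$ be the value of $\Phi_1(0,\omega)$ for $\omega(t)=-t\mathbf b$. By (\ref{hol}), there is a ball $\mathcal U\subset\mathcal O$ around $z_*$ on which every $P_uf/h$, $u\ge4$, oscillates by at most $\varepsilon$. Take $\tau$ large. With positive probability, $B$ stays in any given tube around $t\mapsto-t\mathbf b\sqrt\tau/(\tau-1)$ on $[0,\tau-1]$. If the tube is thin enough, then by (\ref{lip}) every starting point in $\mathcal K_\varepsilon$ survives and, after rescaling, ends close to $z_*$. So $P_\tau(h1_{\mathcal U})\ge c_\varepsilon h$ on $\mathcal K_\varepsilon$, for some $c_\varepsilon>0$.

Now apply $P_\tau$ repeatedly to two measures $\nu_u$ and $\nu_{u'}$. Call the integral of $h$ the mass of a measure; it is preserved by $P_\tau$. While the common remaining mass exceeds $2\varepsilon$, each remainder has mass at least $\varepsilon$ on $\mathcal K_\varepsilon$. After the next step we can therefore set aside from each remainder a part of mass $c_\varepsilon\varepsilon$ carried by $\mathcal U$. After $k=\lceil1/(c_\varepsilon\varepsilon)\rceil$ steps, the remaining mass is at most $2\varepsilon$. Compare in pairs the parts set aside at the same step. This gives
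\[
|\nu_{4\tau^ku}(f)-\nu_{4\tau^ku'}(f)|\le\varepsilon+\beta(\varepsilon)\qquad\text{for all }u,u'\ge4.
\]
Hence $\nu_u(f)$ converges. The same argument with two starting points shows that the limit does not depend on $z$. By the moment bounds, the limit is $\nu(f)$ for a finite measure $\nu$ with $\nu(h)=1$. The definition of $h$ forces $\nu(1)=1$. \done

\noindent\textbf{Proof of Theorem \ref{Tval}}. In case 1), $\Psi(a)=\prod_\cc\PP(\max_{t\le1}B_\cc(t)\le a)\asymp a^r$.

In case 2) we may take $\Sigma$ to be the identity. By \cite[Theorem 1 and (1.12)]{BFPSW}, $\max_{t\le1}\Lambda(0,t;B)$ has the law of the largest of $k$ particles at time $1$ in Dyson's Brownian motion started from the origin, of type $C$ if $r=2k$ and of type $D$ if $r=2k-1$. These particles have density proportional to
\[
\prod_{i<j}(y_j^2-y_i^2)^2\prod_iy_i^{2\epsilon}e^{-y_i^2/2},\qquad 0<y_1<\cdots<y_k,
\]
with $\epsilon=1$ for type $C$ and $\epsilon=0$ for type $D$. Counting degrees gives $\Psi(a)\asymp a^{r(r+1)/2}$.

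In case 3) we use a harmonic function adapted to oblique reflection, as in \cite{VW}. Write $B_\cc=\langle b,W\rangle$ and $B_{\cc'}=\langle b',W\rangle$, where $W$ is a standard Brownian motion in the complex plane. Start from $x_\cc<x_{\cc'}<0$, and represent $x(t)$ by the point $y(t)$ with $\langle b,y(t)\rangle=x_\cc(t)$ and $\langle b',y(t)\rangle=x_{\cc'}(t)$. By Skorokhod's lemma,
\[
y(t)=y(0)+W(t)+L(t)e,\qquad \langle b,e\rangle=0,\quad\langle b',e\rangle=1,
\]
where $L$ is continuous and increases only when $x_\cc(t)=x_{\cc'}(t)$.

Choose coordinates with $\arg b'=-\pi/2$ and $\arg b=-\pi/2-\phi_0$. Then $y$ moves in the wedge $0\le\arg y\le\phi_1$. It is killed on the side $\arg y=0$ and pushed in the direction $\arg e=-\phi_0$ on the other side. Put $p=1+\phi_0/\phi_1$ and $F(y)=\operatorname{Im}y^p$. This harmonic function vanishes on the killing side and is positive elsewhere in the wedge, because $p\phi_1=\phi_0+\phi_1<\pi$. On the reflecting side its derivative along $e$ is proportional to $\sin((p-1)\phi_1-\phi_0)=0$.

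By It\^o's formula and (\ref{lip}), $F(y(t))$ stopped at killing is a martingale. By homogeneity, $F(y(0))=u^{p/2-\theta}P_uF(z)$. Lemma \ref{Lconv} and (\ref{Pbound}) give $P_uF(z)\to h(z)\nu(F)\in(0,\infty)$. Hence $\theta=p/2$. \done

\section{The final product on paths ending in a small population}\label{Scond}

Let $\widehat{\mathbf f}_k$ and $\widehat g_k$ be the generating functions specified by $\widehat\HH_k$. For a column vector $\qq_0\in(0,1]^m$ put
\[
\qq_k:=\one-\widehat{\mathbf f}_k(\one-\qq_{k-1}),\qquad Q_n:=\prod_{k=1}^n\widehat g_k(\one-\qq_{k-1}).
\]
If $\V(0)=\zero$ and we identify $\widehat\HH_k$ with $\HH_{n-k}$ for $k\le n$, then
\begin{equation}\label{dual}
Q_n=\E_\HH(\one-\qq_0)^{\V(n)},\qquad D_k=\Pi_{n-k,n}.
\end{equation}
Under this identification, put
\[
\Gamma_n:=\max_{0\le k\le l\le n}\log\|\Pi_{k,l}\|=\max_{0\le k\le l\le n}\log\|\widehat A_l\cdots\widehat A_{k+1}\|.
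\]

\begin{lemma}\label{Lgf}
There is $\zeta_0\in(0,1)$ such that $\PP_\HH(\xi_i=\zero)\le\zeta_0$ a.s.\ for all $i$. If $\qq_0\ge s\one$ with $s>0$, then
\begin{equation}\label{soft}
Q_n\le C(s\|D_k\|)^{-c}\quad(k\le n),\qquad Q_{k+1}\ge Q_k\exp(-C|\qq_0|\,\|D_k\|).
\end{equation}
\end{lemma}

\pf Let $\qq\in[0,1]^m$. Mark each type $j$ child of a type $i$ particle with probability $q_j$, and let $N$ count the marks. Then $\E_\HH N=(A\qq)_i$ and
\[
\E_\HH N(N-1)\le K\Big(\sum_{j:\,a_{ij}>0}q_j\Big)^2\le K^2\|\qq\|(A\qq)_i.
\]
The first and second moment bounds for $\PP_\HH(N\ge1)$ give
\[
e^{-K^2\|\qq\|}A\qq\le\one-\mathbf f(\one-\qq)\le A\qq.
\]
Taking $\qq=\one$ yields $\zeta_0$. Next, $\max(K^{-1},1-K\|\qq\|)\le g(\one-\qq)\le1-|\qq|/K$, so
\[
e^{-C\|\qq\|}\le g(\one-\qq)\le e^{-c\|\qq\|}.
\]
Since $\qq_k\le D_k\qq_0$, the second bound in (\ref{soft}) follows. With $\sigma:=\sum_{k<n}\|\qq_k\|$, we have $Q_n\le e^{-c\sigma}$ and $m\ge\|\qq_k\|\ge se^{-K^2\sigma}\|D_k\|$ for $k\le n$. This gives the first bound. \done

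\begin{lemma}\label{Lprod}
If $\V(0)=\vv$, then $\E_\HH\Theta(n)\le C(1+\|\vv\|)n^2e^{\Gamma_n}$. If $\V(0)=\zero$, then
\[
\PP_\HH\big(|\log^+\Theta(n)-\Gamma_n|>y\big)\le Cn^2e^{-cy},\qquad y>0,\ n\ge1.
\]
\end{lemma}

\pf The first bound follows by summing conditional means. Markov's inequality then controls deviations upwards.

For deviations downwards we may assume $y\le\Gamma_n$. Put $\lambda=e^{y-\Gamma_n}\le1$. There is $l\le n-1$, depending on the environment, with $\max_{k\le l}\log\|\Pi_{k,l}\|\ge\Gamma_n-C$. Condition A gives $\E_\HH e^{-\lambda\varphi_i}\le1-c\lambda$. By (\ref{dual}) and (\ref{soft}),
\[
\PP_\HH(\Theta(n)\le1/\lambda)\le e\,\E_\HH e^{-\lambda\Delta(l)}\le e\,\E_\HH(1-c\lambda)^{\|\V(l)\|}\le Ce^{-cy}.
\]
\done

By (\ref{soft}), the weight $Q_n$ acts approximately as killing when $\log\|D_k\|$ becomes positive. The next lemma makes this precise. We replace $X$ by $B$ on one scale at a time, and the resulting relative errors are summable.

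\begin{lemma}\label{Ltrans}
Let $R$ have the law of $\rho/\sqrt{\E\ell_1}$ under $\nu$. For each $\qq_0\in(0,1]^m$ there is $\gamma(\qq_0)\in[0,\infty)$ such that, for bounded Lipschitz $\chi$ and all $p\ge0$,
\[
n^\theta\,\E[Q_n\chi(\Gamma_n/\sqrt n)]\to\gamma(\qq_0)\E\chi(R),\qquad \E[Q_n\Gamma_n^p]=O(n^{p/2-\theta}).
\]
Moreover, $\gamma(\qq_0)>0$ for some $\qq_0$.
\end{lemma}

\pf By Lemma \ref{Lcoup} we can fix $a_0$ such that
\begin{equation}\label{azero}
\PP\Big(\max_{t\le4^j}\Lambda(0,t;X)\le(a_0-1)2^j\Big)\ge1/2\qquad\text{for all }j\ge0.
\end{equation}
Fix $\qq\in(0,1]^m$ and take $\qq_0=e^{-a}\qq$, where $0\le a\le a_02^{j_0}$ for an integer $j_0\ge0$. In Steps 1--3 the constants do not depend on $a$ or $j_0$. The choice $a=j_0=0$ suffices for everything except positivity. Put $t_j=4^j-1$ and
\begin{gather*}
z(t):=\Phi_t((-a\one,\zero,0),X),\qquad z_j:=2^{-j}z(t_j),\\
W(t):=Q_{N_t},\qquad W_j:=W(t_j),\qquad U_j:=4^{j\theta}\,\E[W_j(1+|z_j|^p)].
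\end{gather*}
Here $p\ge3\theta$ is any number so large that $4^\theta(2/3)^p\le1/2$. For $j\ge j_0$, all moments of $z_j$ are bounded, by Lemma \ref{Lcoup}.

\smallskip
\emph{Step 1: one scale.} Let $j\ge j_0$, and let $t=\tau4^j-1$ be an integer with $\tau\in[4,16]$. Let $g=f$ or $g=P_uf$, where $f\in\mathcal L$ and $u\ge4$. We claim that, for some $\varepsilon>0$,
\begin{equation}\label{step}
\Big|(1+t)^\theta\,\E\Big[W(t)\,g\Big(\frac{z(t)}{\sqrt{1+t}}\Big)\Big]-4^{j\theta}\,\E[W_jP_\tau g(z_j)]\Big|\le C2^{-\varepsilon j}(U_j+1).
\end{equation}
It is enough to consider large $j$. Let $\mathcal F_j$ be generated by blocks $0,\ldots,t_j$. The linearly interpolated path
\[
\omega(s):=2^{-j}\big(S_\cc(t_j,t_j+4^js)\big)_{\cc\in\mathcal C},\qquad 0\le s\le\tau-1,
\]
is independent of $\mathcal F_j$. By Lemma \ref{Lcoup}, couple it with $B$, independently of $\mathcal F_j$, so that $\PP(\max|\omega-B|>\delta)\le C\delta$. Here $\delta=2^{-8\varepsilon j}$, and $\varepsilon<1/16$ is small. Write $\mu=\mu_{\tau-1}(z_j,B)$ and $\Omega=\Omega_{4^{j+2}}$.

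On $\Omega$, the rescaled increments of $X$ after $t_j$ differ from $\omega$ by $O(\delta)$, by (\ref{add}). So on $\Omega\cap\{\max|\omega-B|\le\delta\}$, Lemma \ref{Llpp} and (\ref{lip}) give
\[
\frac{z(t)}{\sqrt{1+t}}=\frac{\Phi_{\tau-1}(z_j,B)}{\sqrt\tau}+O(\delta),\qquad \max_{N_{t_j}\le k\le N_t}\log\|D_k\|-a=2^j(\mu+O(\delta)).
\]
Suppose in addition that $|\mu|\ge C_1\delta$, with $C_1$ large. Apply the first bound in (\ref{soft}) if $\mu>0$ and the second if $\mu<0$. Since $2^j\delta\ge2^{j/2}$ and $N_t\le C8^j$, we get
\[
|W(t)-W_j1_{\{\mu\le0\}}|\le C\exp(-c2^{j/2}).
\]
With (\ref{Pbound}) and (\ref{hol}), this part of the probability space contributes at most $C\delta^{1/4}(U_j+1)$ to (\ref{step}).

By (\ref{anti}), the event $\{|\mu|<C_1\delta\}\cup\{\max|\omega-B|>\delta\}$ has conditional probability at most $C\delta^{1/4}(1+|z_j|)^{2\theta}$, given $\mathcal F_j$. On $\Omega$, both integrands in (\ref{step}) are at most
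\[
C4^{j\theta}W_j(1+|z_j|+\max|\omega|+\max|B|)^{2\theta}.
\]
By the conditional Cauchy--Schwarz inequality, this event contributes at most $C\delta^{1/8}U_j$. Finally, the contribution of the complement of $\Omega$ decays faster than any power of $2^{-j}$. This proves (\ref{step}).

\smallskip
\emph{Step 2: summation over scales.} Let $j_0\le i\le k$ and $4^{k+1}\le1+t<4^{k+2}$. Use (\ref{step}) with $g=f$ for $j=k$, and with $\tau=4$, $g=P_{(1+t)/4^{j+1}}f$ for $i\le j<k$. The sum telescopes to
\begin{equation}\label{tele}
\Big|(1+t)^\theta\,\E\Big[W(t)f\Big(\frac{z(t)}{\sqrt{1+t}}\Big)\Big]-4^{i\theta}\,\E[W_iP_{(1+t)/4^i}f(z_i)]\Big|\le C\sum_{j=i}^k2^{-\varepsilon j}(U_j+1).
\end{equation}
Taking $f=1$ and $i=j_0$, and using (\ref{Pbound}), we obtain
\[
4^{k\theta}\,\E W_k\le CU_{j_0}+C\sum_{j_0\le j<k}2^{-\varepsilon j}(U_j+1),\qquad k\ge j_0.
\]
On $\Omega$ we have $|z_{j+1}|\le|z_j|/2+r\max|\omega|+C$. As in (\ref{lyap}), this gives
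\[
U_{j+1}\le U_j/2+C4^{j\theta}\,\E W_j+C.
\]
The last two inequalities and the discrete Gronwall lemma yield $U_j\le C(U_{j_0}+1)\le C4^{j_0\theta}$ for all $j\ge j_0$. Hence the right-hand side of (\ref{tele}) is at most $C2^{-\varepsilon i}4^{j_0\theta}$.

Let $t\to\infty$ in (\ref{tele}), using Lemma \ref{Lconv} and dominated convergence, and then let $i\to\infty$. The case $f=1$ shows that $\gamma:=\lim_i4^{i\theta}\E[W_ih(z_i)]$ exists and is finite. For all $f\in\mathcal L$ we get
\begin{equation}\label{blocklim}
t^\theta\,\E\big[W(t)f(z(t)/\sqrt{1+t})\big]\to\gamma\,\nu(f).
\end{equation}
The bound on $U_j$, together with (\ref{lip}), also gives $\E[W(t)|z(t)|^p]=O(t^{p/2-\theta})$.

\smallskip
\emph{Step 3: positivity.} Taking $f=1$ and $i=j_0$ in (\ref{tele}) gives
\[
\gamma\ge4^{j_0\theta}\big(\E[W_{j_0}h(z_{j_0})]-C2^{-\varepsilon j_0}\big).
\]
Choose $a=a_02^{j_0}$. Consider the intersection of $\Omega_{4^{j_0}}$ with the event in (\ref{azero}) for $j=j_0$. There $h(z_{j_0})\ge c$, and (\ref{soft}) gives $W_{j_0}\ge1/2$ for large $j_0$. Hence $\gamma>0$ when $j_0$ is large.

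\smallskip
\emph{Step 4: return to the original time.} Put $t^\pm=\lfloor n/\E\ell_1\pm n^{2/3}\rfloor$. By Lemmas \ref{Lblock}--\ref{Lcoup}, with overwhelming probability
\[
N_{t^-}\le n\le N_{t^+},\qquad \Gamma_n=\rho(t^-)+O(n^{2/5}).
\]
On this event $W(t^+)\le Q_n\le W(t^-)$. By (\ref{blocklim}), $\E W(t^-)-\E W(t^+)=o(n^{-\theta})$. Also $0\le\Gamma_n\le Cn$ always. Both assertions now follow from Step 2, with $\gamma(\qq_0)=\gamma(\E\ell_1)^\theta$. \done

\noindent\textbf{Proof of Theorem \ref{Tcond}}. By Lemma \ref{Lprod}, $|\log^+\Theta(n)-\Gamma_n|\le n^{1/4}$ with overwhelming probability. So (\ref{dual}) and Lemma \ref{Ltrans} give, for bounded Lipschitz $\chi\ge0$,
\[
n^\theta\,\E_\zero\big[\mathbf s^{\V(n)}\chi(\log^+\Theta(n)/\sqrt n)\big]\to\gamma(\one-\mathbf s)\,\E\chi(R),\qquad \mathbf s\in[0,1)^m.
\]
In the same way, for $\zeta\in(0,1)$ and $p\ge0$,
\begin{equation}\label{up}
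\E_\zero\big[\zeta^{\|\V(n)\|}(1+\log^+\Theta(n))^p\big]\le C_{p,\zeta}\,n^{p/2-\theta}.
\end{equation}
By the continuity theorem for generating functions, $\gamma(\one-\mathbf s)$ is the generating function of a measure $\pi\ne0$, and the coefficients converge. Bound (\ref{up}), with $\zeta$ close to $1$, allows summation against any test function. Convergence for bounded Lipschitz $\chi$ implies convergence for bounded continuous $\chi$.

The Markov property gives
\begin{equation}\label{exc}
\pi(\{\vv'\})\ge\pi(\{\vv\})\,\PP_\vv(\V(l)=\vv').
\end{equation}
The shift $B\mapsto B^-$ shows that $\PP(\Lambda(0,1;B)<-1/2)>0$. By Lemmas \ref{Llpp} and \ref{Lcoup}, for each $\vv$ there is therefore an $l$ with $\PP(\|\vv\|\,\|\Pi_{0,l}\|\le1/2)>0$. In such an environment, the initial particles leave no descendants at time $l$ with probability at least $1/2$, and no immigrants arrive with probability at least $K^{-l}$. So (\ref{exc}) gives $\pi(\{\zero\})>0$.

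Let $\lambda=e^{-a}$ with $a$ large, and let $l=\lceil a^2\rceil$. By Lemmas \ref{Llpp} and \ref{Lcoup}, $\PP(\Gamma_l\ge3a)\ge c$. Lemma \ref{Lprod} then gives $\E_\zero e^{-\lambda\Theta(l)}\le1-c$. By the Markov property and monotonicity in the initial state,
\begin{equation}\label{down}
\E_\zero\big[e^{-\lambda\Theta(n)}\zeta^{\|\V(n)\|}\big]\le(1-c)^{\lfloor n/(2l)\rfloor}\,\E_\zero\zeta^{\|\V(\lceil n/2\rceil)\|}\le C_\zeta n^{-\theta}e^{-cn/a^2}.
\end{equation}
Taking $n\sim ta^2$ and letting $a\to\infty$ gives $\PP(R<t^{-1/2})\le Ce^{-ct}$. Hence $R>0$, and its negative moments are finite. Its positive moments are finite by (\ref{up}). \done

\section{Proof of Theorem \ref{Tmain}}\label{Sproof}

For a test function $w$ put
\[
G^w_\vv(\lambda):=\sum_{n\ge0}\E_\vv\big[e^{-\lambda\Theta(n)}w(\V(n))\big].
\]
Two test functions will be used repeatedly: $w_0:=1_{\{\zero\}}$ and $w_1(\vv):=\zeta_0^{\|\vv\|}$. In asymptotic statements, $\lambda=e^{-a}$ and $a\to\infty$.

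\begin{lemma}\label{Lgreen}
Let $\pi(w)>0$. If $\theta=1$, then $G^w_\zero(\lambda)\sim2\pi(w)\log a$. If $\theta\ne1$, then
\[
\frac{\pi(w)\,\E R^{2\theta-2}}{|\theta-1|}\,a^{2-2\theta}\sim
\begin{cases}
G^w_\zero(\lambda),&\theta<1,\\
G^w_\zero(0)-G^w_\zero(\lambda),&\theta>1.
\end{cases}
\]
\end{lemma}

\pf Let $n=\lceil ta^2\rceil$. By Theorem \ref{Tcond}, for almost every $t>0$,
\[
a^{2\theta}\,\E_\zero\big[e^{-\lambda\Theta(n)}w(\V(n))\big]\to\pi(w)\,t^{-\theta}\,\PP(t<R^{-2}).
\]
For $\theta<1$, integrate in $t$, using (\ref{down}) for domination.

Next, $1-e^{-\lambda y}\le C_pa^{-2p}(1+\log^+y)^{2p}$, as one sees by treating $y\le e^{a/2}$ and $y>e^{a/2}$ separately. So (\ref{up}) gives
\[
\E_\zero\big[(1-e^{-\lambda\Theta(n)})w(\V(n))\big]\le C_pn^{-\theta}\min\{1,(n/a^2)^p\}.
\]
For $\theta>1$, this bound with $p>\theta$ justifies integrating the limit $\pi(w)t^{-\theta}\PP(t>R^{-2})$. For $\theta=1$, the two bounds give $G^w_\zero(\lambda)=\sum_{n\le a^2}\E_\zero w(\V(n))+O(1)$. \done

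\begin{lemma}\label{Lstart}
For $\lambda\ge0$ the series
\[
d^w_\lambda(\vv):=\sum_{n\ge0}\Big(\E_\zero\big[e^{-\lambda\Theta(n)}w(\V(n))\big]-\E_\vv\big[e^{-\lambda\Theta(n)}w(\V(n))\big]\Big)
\]
converges absolutely, and $|d^w_\lambda(\vv)|\le C\|\vv\|$. For large $a$,
\[
|d^w_\lambda(\vv)-d^w_0(\vv)|\le C\|\vv\|a^{1/2-2\theta}.
\]
\end{lemma}

\pf Let $w\le\zeta^{\|\cdot\|}$ and $\vv\ne\zero$. Realize the process from $\vv$ as the sum of the process $(\V,\Theta)$ from $\zero$ and the contribution $(\V',\Theta')$ of the initial particles. Put
\[
Y:=e^{-\lambda\Theta(n)}\zeta^{\|\V(n)\|},\qquad Y_\vv:=e^{-\lambda\Theta'(n)}\zeta^{\|\V'(n)\|},\qquad b_n:=\E Y.
\]
Consider the cases $\V'(n)=\zero$ and $\V'(n)\ne\zero$ separately. The $n$-th term of the series is then seen to have absolute value at most
\[
\frac{\E[Y(1-Y_\vv)]}{1-\zeta}\le\frac1{1-\zeta}\sum_iv_i\,\E[Y(1-Y_{\mathbf e_i})],
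\]
where $\mathbf e_i$ is the $i$-th unit vector. The Markov property at time $1$ gives $b_{n+1}\le\E[YY_\eta]$, where $\eta$ is an independent copy of $\eta(1)$. As $\PP(\eta\ge\mathbf e_i)\ge1/K$, it follows that $\E[Y(1-Y_{\mathbf e_i})]\le K(b_n-b_{n+1})$. By (\ref{up}), the terms with $n\ge N$ therefore sum in absolute value to at most $C\|\vv\|(N+1)^{-\theta}$, uniformly in $\lambda$. This proves the first assertion.

Take $N=\lfloor a^{2-1/(2\theta)}\rfloor$, so that $N^{-\theta}\asymp a^{1/2-2\theta}$. When $\lambda$ is replaced by $0$, the terms with $n<N$ change in total by at most
\[
2N\,\E_\vv(1-e^{-\lambda\Theta(N)})\le2N\,\PP(\Gamma_N>a/2)+C\|\vv\|N^3e^{-a/2},
\]
by Lemma \ref{Lprod}. By Lemmas \ref{Llpp} and \ref{Lcoup}, this is $O(\|\vv\|a^{-p})$ for every $p$. \done

\begin{lemma}\label{Lstop}
For $\vv\ne\zero$ and small $\lambda>0$,
\begin{gather}
\E_\vv\big[\|\V(T)\|+\Delta(T-1)^{1/2};\ T<\infty\big]<\infty,\label{last}\\
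1-\E_\vv e^{-\lambda\Theta(T)}\ge c/G^{w_1}_\zero(\lambda).\label{pos}
\end{gather}
\end{lemma}

\pf Let $w=\zeta^{\|\cdot\|}$ with $\zeta\in(0,1)$. Split $G^w_\vv$ and $G^{w_0}_\vv$ at time $\Upsilon$, and use $G^w_\vv\le G^w_\zero$. This gives
\[
\E_\vv\sum_{n<\Upsilon}e^{-\lambda\Theta(n)}w(\V(n))\le G^w_\zero(\lambda)\big(1-\E_\vv e^{-\lambda\Theta(\Upsilon)}\big)=\frac{G^w_\zero(\lambda)}{G^{w_0}_\zero(\lambda)}\,d^{w_0}_\lambda(\vv).
\]
By the last two lemmas, the right-hand side stays bounded as $\lambda\downarrow0$. So $\E_\vv\sum_{n<\Upsilon}\zeta^{\|\V(n)\|}<\infty$ for every $\zeta<1$.

On $\{T=n+1\}$ we have $n<\Upsilon$ and $\V^\circ(n+1)=\zero$. Given the earlier steps and $\HH_n$, the latter event has probability at most $w_1(\V(n))$ and is independent of $\eta(n+1)$. With the Cauchy--Schwarz inequality, the left-hand side of (\ref{last}) is thus at most
\[
C\,\E_\vv\sum_{n<\Upsilon}\big(w_1(\V(n))(1+\|\V(n)\|)\big)^{1/2}<\infty.
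\]

The function $\beta_\lambda(\vv):=1-\E_\vv e^{-\lambda\Theta(\Upsilon^\circ)}$ is nondecreasing in $\vv$. Start from $\zero$, so that $\V^\circ(1)=\zero$. Telescope $e^{-\lambda\Theta(k)}$ over the successive times $k$ with $\V^\circ(k)=\zero$. Since $\Theta(\infty)=\infty$,
\[
\E_\zero e^{-\lambda\Theta(1)}=\sum_{k\ge1}\E_\zero\big[e^{-\lambda\Theta(k)}\beta_\lambda(\eta(k));\ \V^\circ(k)=\zero\big]\le G^{w_1}_\zero(\lambda)\,\E\beta_\lambda(\eta(1)).
\]
For $\vv\ne\zero$, conditioning on the first step gives $\beta_\lambda(\vv)\ge(1-\zeta_0)\E\beta_\lambda(\eta(1))$. As $T\ge\Upsilon^\circ$, (\ref{pos}) follows. \done

We can now prove the theorem. By (\ref{last}), replacing $\Theta(T)$ by any variable between $\Theta(T-1)$ and $\Theta(T)$ changes its Laplace transform by $O(\sqrt\lambda)$. Also
\[
\E_\vv[1-e^{-\lambda\Theta};\ \Theta<\infty]=\lambda\int_0^\infty e^{-\lambda y}\,\PP_\vv(y<\Theta<\infty)\,dy.
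\]
If this expression is equivalent to $L(1/\lambda)$ with $L$ slowly varying, then $\PP_\vv(y<\Theta<\infty)\sim L(y)$, by the Tauberian theorem for monotone densities \cite[XIII.5, Theorem 4]{Fel}. So it suffices to find the asymptotics of $\E_\vv[1-e^{-\lambda\Theta(T)};T<\infty]$.

\smallskip
\emph{The case $\theta\le1$.} The process does not visit $\zero$ before time $T$. Hence
\[
G^{w_0}_\vv(\lambda)=\E_\vv\big[e^{-\lambda\Theta(T)}G^{w_0}_{\V(T)}(\lambda);\ T<\infty\big].
\]
Substituting $G^{w_0}_{\mathbf u}(\lambda)=G^{w_0}_\zero(\lambda)-d^{w_0}_\lambda(\mathbf u)$ gives
\[
G^{w_0}_\zero(\lambda)\big(1-\E_\vv e^{-\lambda\Theta(T)}\big)=d^{w_0}_\lambda(\vv)-\E_\vv\big[e^{-\lambda\Theta(T)}d^{w_0}_\lambda(\V(T));\ T<\infty\big].
\]
By Lemma \ref{Lstart} and (\ref{last}), the right-hand side has a finite limit as $\lambda\downarrow0$. The limit is positive by (\ref{pos}) and Lemma \ref{Lgreen}. Since $G^{w_0}_\zero(\lambda)\to\infty$, we have $T<\infty$ a.s. Lemma \ref{Lgreen} now yields statements 1) and 2).

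\smallskip
\emph{The case $\theta>1$.} Here $G^{w_1}_\zero(0)<\infty$. So (\ref{pos}) gives $\PP_\vv(T=\infty)>0$. Moreover, from any initial state, the mean number of events $I_n$ that occur is at most $G^{w_1}_\zero(0)$. On $\{T<\infty\}$ let $T^*$ be the index of the last one. Put
\[
w(\mathbf u):=\PP_{\mathbf u}(I_1\text{ occurs, and no }I_n\text{ with }n\ge2\text{ occurs})\le w_1(\mathbf u).
\]
Then $G^w_{\mathbf u}(\lambda)=\E_{\mathbf u}[e^{-\lambda\Theta(T^*-1)};T<\infty]$. In particular, $G^w_\zero(0)\ge1/K$, so $w$ is positive at some state accessible from $\zero$. By (\ref{exc}), $\pi(w)>0$.

Write $F_{\mathbf u}(\lambda):=G^w_{\mathbf u}(0)-G^w_{\mathbf u}(\lambda)$. Apply the strong Markov property at $T$, and use (\ref{last}) on the event $\{T^*=T\}$. This gives
\[
F_\vv(\lambda)=\E_\vv\big[1-e^{-\lambda\Theta(T)};\,T<\infty\big]+\E_\vv\big[e^{-\lambda\Theta(T)}F_{\V(T)}(\lambda);\,T<\infty\big]+O(\sqrt\lambda).
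\]
By Lemma \ref{Lstart}, $F_{\mathbf u}(\lambda)=F_\zero(\lambda)+O(\|\mathbf u\|a^{1/2-2\theta})$. With (\ref{last}) and Lemma \ref{Lgreen}, we conclude that
\[
\E_\vv\big[1-e^{-\lambda\Theta(T)};\ T<\infty\big]\sim\PP_\vv(T=\infty)\,\frac{\pi(w)\,\E R^{2\theta-2}}{\theta-1}\,a^{2-2\theta}.
\]
This gives statement 3) and completes the proof. \done

\section{Polling systems}\label{Spoll}

We use the model of \cite{Vat10}; a related model with regenerating parameters is studied in \cite{MMPP}. One server visits stations $1,\ldots,m$ cyclically, and an iid regime is drawn for each cycle. Given the regime, a visit to station $i$ replaces each customer found there, independently, by a random population of customers and yields a random product. Each switch-over independently adds a random population and a random product.

A busy period starts with one customer at station $1$ and ends when the system first becomes empty. Let $\Theta_P$ be the product accumulated during it. If the product is elapsed time, then $\Theta_P$ is the length of the busy period.

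Let the server go on cycling after the system has become empty, and let $\V(n)$ be the vector of queue lengths at the start of cycle $n$. Consider the customers present at the end of this cycle. Call them children if they descend, through services, from customers present at its start. Call them immigrants if they descend from its switch-overs. This is Resing's construction \cite{Res}, and it defines the \emph{associated} MBPIFPRE, as in \cite{Vat10}. If $h_{ij}$ is the mean number of customers at station $j$ that replace one customer at station $i$, then
\begin{equation}\label{mean}
a_{ij}=h_{ij}1_{\{j\le i\}}+\sum_{k>i}h_{ik}a_{kj}.
\end{equation}

\begin{theorem}\label{Tpoll}
If the associated MBPIFPRE satisfies Conditions A and B, then statements 1)--3) of Theorem \ref{Tmain} hold for $\Theta_P$.
\end{theorem}

\pf Let $I_{n+1}$ be the event that the system is empty at some moment of cycle $n$, its end included. Clearly $\{\V(n+1)=\zero\}\subset I_{n+1}$. On $I_{n+1}$, all descendants of the customers present at the start of the cycle have left, so $\V^\circ(n+1)=\zero$. The busy period ends in cycle $T-1$. Thus $\Theta_P$ is a terminal product in the sense of Definition \ref{Def}, with $\vv=\mathbf e_1$. \done

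In the following examples the discipline is gated, served customers leave, and service times are exponential with mean $1$. While station $i$ is being served, customers arrive at station $j$ in a Poisson flow of rate $h_{ij}$. The matrix $(h_{ij})$ is the regime. It takes finitely many values and has no zero rows. Every switch-over lasts a fixed time $\sigma>0$, during which all stations receive Poisson flows of rate $1$. The product is elapsed time. Condition A then holds for every $\sigma>0$.

\begin{example}\label{ExRing}
(A ring.) Let $m\ge2$ and $h_{i,i-1}=\varrho_i$, where station $0$ means station $m$, and let all other rates vanish. The $\varrho_i>0$ are iid and nonconstant, with $\E\log\varrho_i=0$.
\end{example}

By (\ref{mean}), the positive entries of $A$ are $a_{i,i-1}=\varrho_i$ for $i\ge2$ and $a_{1,m-1}=\varrho_1\varrho_m$. We may take $d=m-1$. The classes are $\{1\},\ldots,\{m-1\}$, and they are incomparable. The coordinates of $X$ are centered random walks built from disjoint sets of the variables $\log\varrho_i$. Hence Condition B holds, and $\theta=(m-1)/2$ by Theorem \ref{Tval}. This gives the formulas in the Introduction.

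\begin{example}\label{ExTan}
(A tandem line.) Let $h_{ii}=\varrho_i>0$ for all $i$, let $h_{i,i+1}>0$ for $i<m$, and let all other rates vanish. The vector $(\log\varrho_i)$ is centered and has a nonsingular covariance matrix.
\end{example}

Now $A$ is upper triangular, with diagonal $(\varrho_i)$ and positive entries above it. We may take $d=1$. The critical classes form the chain $\{m\}\prec\cdots\prec\{1\}$, and $\Sigma$ is the covariance matrix of $(\log\varrho_i)$. If the $\varrho_i$ are iid and $m\ge2$, then
\[
\PP(\Theta_P=\infty)>0,\qquad \PP(y<\Theta_P<\infty)\sim C(\log y)^{2-m(m+1)/2}.
\]

For $m=2$ and a general covariance, consider the triangle in $L^2$ with vertices $0$, $\log\varrho_1$, $\log\varrho_2$. Let $\phi_0$ and $\phi_1$ be its angles at $0$ and at $\log\varrho_1$. Then
\[
\PP(y<\Theta_P<\infty)\sim
\begin{cases}
C(\log y)^{-|1-\phi_0/\phi_1|},&\phi_0\ne\phi_1,\\
C/\log\log y,&\phi_0=\phi_1.
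\end{cases}
\]
The busy period is a.s.\ finite if and only if $\phi_0\le\phi_1$, that is,
\[
\operatorname{Var}\log(\varrho_1/\varrho_2)\le\operatorname{Var}\log\varrho_2.
\]
Every nondegenerate triangle arises from a centered law on three points. So two stations and three regimes suffice to produce every exponent in $(0,1)$ with an a.s.\ finite busy period, and every exponent in $(0,\infty)$ with a busy period that is infinite with positive probability.

Finally, let $\sigma=0$ in both examples. In the ring, the conditional mean of the population, observed every $m-1$ cycles, is the exponential of a nondegenerate centered random walk. Its lower limit is zero, so the population dies out a.s. In the tandem line the same argument empties station $1$ for good, then station $2$, and so on. Thus all these busy periods are a.s.\ finite for $\sigma=0$, whereas those with $\theta>1$ are infinite with positive probability for every $\sigma>0$. The agreement between systems with and without switch-over times, found in \cite{Vat10} for $\alpha\ne0$, therefore fails in general at $\alpha=0$.

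\begin{thebibliography}{99}

\bibitem{Afa} V.~I. Afanasyev, A critical branching process with immigration in random environment, \emph{Stochastic Process. Appl.} 139 (2021), 110--138.

\bibitem{ABP} R. Aoun, S. Brofferio, M. Peign\'e, Recurrence of multidimensional affine recursions in the critical case, arXiv:2408.03853.

\bibitem{Bau} E. Bauernschubert, Recurrence and transience of critical branching processes in random environment with immigration and an application to excited random walks, \emph{Adv. Appl. Probab.} 46 (2014), 687--703.

\bibitem{BFPSW} A. Borodin, P.~L. Ferrari, M. Pr\"ahofer, T. Sasamoto, J. Warren, Maximum of Dyson Brownian motion and non-colliding systems with a boundary, \emph{Electron. Commun. Probab.} 14 (2009), 486--494; arXiv:0905.3989.

\bibitem{DW} D. Denisov, V. Wachtel, Random walks in cones, \emph{Ann. Probab.} 43 (2015), 992--1044.

\bibitem{DLVZ} E. Dyakonova, D. Li, V. Vatutin, M. Zhang, Branching processes in a random environment with immigration stopped at zero, \emph{J. Appl. Probab.} 57 (2020), 237--249.

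\bibitem{Fel} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed., Wiley, 1971.

\bibitem{FK} H. Furstenberg, H. Kesten, Products of random matrices, \emph{Ann. Math. Statist.} 31 (1960), 457--469.

\bibitem{HM} G. H\"ogn\"as, A. Mukherjea, \emph{Probability Measures on Semigroups}, 2nd ed., Springer, 2011.

\bibitem{IJ} S. Irons, J. Jordan, Critical branching processes in random environment with immigration and an application to randomised reproducing graphs, arXiv:2607.02019.

\bibitem{KKS} H. Kesten, M.~V. Kozlov, F. Spitzer, A limit law for random walk in a random environment, \emph{Compositio Math.} 30 (1975), 145--168.

\bibitem{Key} E.~S. Key, Limiting distributions and regeneration times for multitype branching processes with immigration in a random environment, \emph{Ann. Probab.} 15 (1987), 344--353.

\bibitem{Law} G.~F. Lawler, Hausdorff dimension of cut points for Brownian motion, \emph{Electron. J. Probab.} 1 (1996), paper 2.

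\bibitem{MMPP} I. MacPhee, M. Menshikov, D. Petritis, S. Popov, Polling systems with parameter regeneration, the general case, \emph{Ann. Appl. Probab.} 18 (2008), 2131--2155.

\bibitem{MT} S.~P. Meyn, R.~L. Tweedie, \emph{Markov Chains and Stochastic Stability}, Springer, 1993.

\bibitem{PW} M. Peign\'e, W. Woess, Recurrence of two-dimensional queueing processes, and random walk exit times from the quadrant, \emph{Ann. Appl. Probab.} 31 (2021), 2519--2537.

\bibitem{Pol} D. Pollard, \emph{A User's Guide to Measure Theoretic Probability}, Cambridge University Press, 2002.

\bibitem{Res} J.~A.~C. Resing, Polling systems and multitype branching processes, \emph{Queueing Systems} 13 (1993), 409--426.

\bibitem{Roi} A. Roitershtein, A note on multitype branching processes with immigration in a random environment, \emph{Ann. Probab.} 35 (2007), 1573--1592.

\bibitem{VW} S.~R.~S. Varadhan, R.~J. Williams, Brownian motion in a wedge with oblique reflection, \emph{Comm. Pure Appl. Math.} 38 (1985), 405--443.

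\bibitem{Vat09} V. Vatutin, Polling systems and multitype branching processes in random environment counted by random characteristics, arXiv:0910.0943.

\bibitem{Vat10} V. Vatutin, Multitype branching processes with immigration in random environment and polling systems, arXiv:1004.4973.

\bibitem{Zub} A.~M. Zubkov, Life-periods of a branching process with immigration, \emph{Theory Probab. Appl.} 17 (1972), 174--183.

\end{thebibliography}
\end{document}
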